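# ON STOPPING RULES THAT MAKE THE RECURSIVE REGRESSION ESTIMATE EXACTLY UNBIASED

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of a pair $(X,Y)$ with density $f$. Write $g$ for the density of $X$, $m(x)=E[Y|X=x]$ and $\sigma^2(x)=\operatorname{Var}[Y|X=x]$. Given a probability density $K$ and bandwidths $h_i=n^{-\delta}|_{n=i}$, put $K_i(u)=h_i^{-1}K(u/h_i)$. The recursive estimate of $m(x)$ is

$$m_n(x)=\frac{\sum_{i=1}^nY_iK_i(x-X_i)}{\sum_{i=1}^nK_i(x-X_i)},\tag{1}$$

with $0/0=0$. For $1/5<\delta<1/3$, Samanta [13] proved that the errors of (1) at finitely many points are asymptotically normal and independent when $n$ is replaced by a random variable $N_t$ with $N_t/t\to\pi>0$ in probability.

The estimate $m_{N_t}(x)$ has two sources of bias, the smoothing and the dependence of $N_t$ on the data. We ask whether the second can cancel the first exactly. Is there a stopping rule $N$, not depending on $f$, such that

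$$E_f\,m_N(x)=m(x)\tag{2}$$

for all $f$ in a nonparametric class? If so, on how large a set of points $x$?

With a fixed sample size, problems of this type admit no unbiased estimate of finite variance (Liu and Brown [6]). Rychlik [11], [12], McLeish [8] and Rhee and Glynn [10] obtain unbiased estimates from a random number of observations. They do so by constructing a new estimate, which need not respect the range of the quantity estimated (see Jacob and Thiery [2]). In (2) the estimate is prescribed and only the moment of stopping is free. The closest precedents known to us concern a ratio of two means. Lahiri [5] removes its bias by a finite population sampling design, and Meketon and Heidelberger [9] lower the order of its bias by a stopping rule. No smoothing bias occurs in either case.

We answer the question for randomized stopping rules, $0<\delta<1/3$, and bounded kernels with mean zero and finite variance. The class of densities has known bounds on $m''$, $g'$ and related quantities, and $g$ and $\sigma^2$ are bounded away from zero. Let $F$ be a regular set of dimension $d$, such as a finite set ($d=0$), a self-similar Cantor set or an interval, and put

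$$\rho=\frac{5\delta(1-d)-1}{10}.\tag{3}$$

We show that **a stopping rule satisfying (2) at every point of $F$ exists if and only if $\rho>0$**. When $F$ is infinite, the existence part assumes a smooth positive kernel such as the normal density. Thus for finitely many points, Samanta's condition $\delta>1/5$, which makes the bias negligible, is exactly the condition under which stopping can remove it. For larger sets the critical dimension is $1-1/(5\delta)$.

The rule can be chosen equal to $[\pi t]$ with probability tending to one, leaving Samanta's limit law and asymptotic variance unchanged. The cost is a heavy tail. Any given moment of $N$ of order less than $\rho$ can be made bounded over the class, and no moment of order greater than $\rho$ can. In particular the mean sample size is never bounded over the class, so these rules are not proposed for practical use.

The construction uses the fact that (1) depends on the order of the observations, whose conditional law does not depend on $f$. A rule that looks at this order can shift the mean of the estimate by nearly any small prescribed function on $F$. We mix infinitely many such rules, each correcting the error left by its predecessors. Mixing successive corrections is an idea of Keane and O'Brien [4]. The converse uses integration by parts against a prior, as in the proof of the van Trees inequality [1].

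## 2. Main Result

Fix $L\ge3$. The following conditions hold throughout.

(i) $K$ is a bounded probability density with $\int uK(u)du=0$ and $\int u^2K(u)du<\infty$.

(ii) $h_n=n^{-\delta}$ with $0<\delta<1/3$.

(iii) $f$ belongs to the class $\mathcal P$ of all densities for which $0\le X\le1$ and, on $[0,1]$, we have $g\ge1/L$, $\sigma^2\ge1/L$, and each of
$$g,\quad|g'|,\quad|m|,\quad|m'|,\quad|m''|,\quad|(\sigma^2)'|,\quad E[(Y-m(X))^4|X=x]$$
is at most $L$.

(iv) $F\subset(0,1)$ is compact and regular of dimension $d\in[0,1]$. This means that $F$ carries a probability measure $\lambda$ such that, for some $C_0$,
$$C_0^{-1}r^d\le\lambda[x-r,x+r]\le C_0r^d,\qquad x\in F,\ 0<r\le1.$$

One more condition is used only to construct rules when $d>0$.

(v) $K$ is positive and infinitely differentiable, has all moments finite, and satisfies $|K^{(j)}(u)|\le C_j(1+|u|)^jK(u)$ for every $j$.

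REMARK 1. The normal and logistic densities satisfy (i) and (v).

REMARK 2. Condition (iv) with $d=0$ says that $F$ is finite and nonempty. For $0<d<1$ it holds for the Cantor set obtained from an interval by repeatedly keeping the two end pieces of relative length $2^{-1/d}$.

A *statistic* is a function of the observations that does not involve $f$. A *stopping rule* is a positive integer valued variable $N$, almost surely finite for each $f\in\mathcal P$, such that $\{N=n\}$ is determined by the first $n$ observations and an independent uniform variable. It may depend on $K,\delta,L,F$, but not on $f$. It is *unbiased on $F$* if (2) holds for all $f\in\mathcal P$ and $x\in F$.

Let $I\subset(0,1)$ be a compact interval containing $F$ in its interior. We write $\|\cdot\|_b$ for the $L^b$ norm of a random variable and $\|\cdot\|=\|\cdot\|_2$. Generic positive constants $C,c$, and the constants in $O$ terms, do not depend on $f$, on $x\in I$ or on any sample size. We define

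$$e_i=Y_i-m(X_i),\qquad D_n(x)=\sum_{i\le n}K_i(x-X_i),\qquad W_{ni}(x)=\frac{K_i(x-X_i)}{D_n(x)},$$

$$\xi_n(x)=\frac1{ng(x)}\sum_{i\le n}K_i(x-X_i)e_i,\qquad R_n(x)=m_n(x)-m(x)-\xi_n(x).$$

**LEMMA 1.** *For $x\in I$ the following hold.*

(a) $P[D_n(x)<ng(x)/2]\le Ce^{-cnh_n}$.

(b) $E\xi_n(x)=0$, $\|\xi_n(x)\|\le C(nh_n)^{-1/2}$ *and* $\|R_n(x)\|\le Ch_n^2$.

(c) *There are statistics $\tilde m_n(x)$ and $\tilde\sigma_n^2(x)\ge1/L$ of the first $n$ observations with*
$$\|\tilde m_n(x)-m(x)\|\le Cn^{-2/5},\qquad\|\tilde\sigma_n^2(x)-\sigma^2(x)\|\le Cn^{-1/5}.$$

PROOF. Put $g=m=0$ outside $[0,1]$. For $x\in I$ and all real $y$,

$$|g(y)-g(x)|\le C|y-x|,\qquad|\{m(y)-m(x)\}g(y)-m'(x)g(x)(y-x)|\le C(y-x)^2.\tag{4}$$

Also $\sum_{i\le n}h_i^j\le Cnh_n^j$ for $j=1,2$. Hence $ED_n=ng+O(nh_n)$, and Bernstein's inequality gives (a).

The assertions about $\xi_n$ are immediate. Let
$$\zeta_n=\frac1{ng(x)}\sum_{i\le n}K_i(x-X_i)\{m(X_i)-m(x)\}.$$
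By (4) its mean is $O(h_n^2)$, and its variance is $O(h_n/n)$. Since $nh_n^3\ge1$, we have $\|\zeta_n\|\le Ch_n^2$. Computing fourth moments of sums of independent variables gives
$$\|\xi_n+\zeta_n\|_4+\|D_n/(ng)-1\|_4\le C\{(nh_n)^{-1/2}+h_n\}\le Ch_n.$$
On $\{D_n\ge ng/2\}$ we have $m_n-m=(\xi_n+\zeta_n)ng/D_n$, so that
$$|R_n-\zeta_n|\le2|\xi_n+\zeta_n|\,|D_n/(ng)-1|.$$
The complementary event contributes $O(h_n^2)$ to $\|R_n\|$, by (a), Hölder's inequality and $\|m_n\|_4\le\|\max_{i\le n}|Y_i|\|_4\le Cn^{1/4}$. This proves (b).

For (c), average $Y_i$ and $Y_i^2$ over the $i\le n$ with $|X_i-x|\le n^{-1/5}$, an empty average being zero. Except with exponentially small probability there are at least $cn^{4/5}$ such indices. Given their number, both averages then have variance $O(n^{-4/5})$. The first has bias $O(n^{-2/5})$ by (4), and the second has bias $O(n^{-1/5})$ for $m^2+\sigma^2$. Truncate the first to $[-L,L]$ to obtain $\tilde m_n$. Subtract $\tilde m_n^2$ from the second and truncate to $[1/L,L]$ to obtain $\tilde\sigma_n^2$. ∎

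**LEMMA 2.** *Suppose (v) holds and $\tau\le n$ is a stopping rule. For every $q\ge1$, the function $x\mapsto Em_\tau(x)$ has on $I$ a $q$-th derivative bounded by $C_qn^2h_n^{-q}$.*

PROOF. For $k\le n$ put $\Theta=\sum_{i\le k}W_{ki}(x)(1+|x-X_i|/h_i)^q$. By (v) and Jensen's inequality,
$$|D_k^{(j)}|/D_k\le Ch_k^{-j}\Theta^{j/q},\qquad 0\le j\le q.$$
The derivatives of the numerator of $m_k$ obey the same bound with an extra factor $\max_{i\le k}|Y_i|$. The quotient rule therefore gives
$$|m_k^{(q)}(x)|\le Ch_k^{-q}\,\Theta\max_{i\le k}|Y_i|.$$
We always have $\Theta\le(2/h_k)^q$, which permits differentiation under the expectation. Since $E[D_k\Theta]\le Ck$, Lemma 1(a) gives $E\Theta\le C$. Given the $X_i$, the mean of $\max_{i\le k}|Y_i|$ is at most $Ck$. Thus $E|m_k^{(q)}(x)|\le Ckh_k^{-q}$, and we sum over $k\le n$. ∎

In Lemmas 3 to 5 we suppose that $\rho>0$, and that (v) holds if $d>0$. Then $\delta>1/5$, $d<1$ and $\rho<1/15$. Fix $0<\gamma<\rho/3$ and an integer $q\ge30/\gamma$, on which constants may depend, and define

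$$\beta=\rho-3\gamma,\qquad\epsilon=\gamma/40,\qquad r_n=n^\epsilon h_n,$$

$$\Lambda_i=K_i-K_{i+n}\quad(n<i\le2n),\qquad H_n=\frac1n\sum_{n<i\le2n}\Lambda_i.$$

Since $\epsilon<\delta-1/5$, we have $r_n^2\le n^{-2/5}$.

Let $U_n=\{y:\operatorname{dist}(y,F)<r_n\}$, which lies in $I$ for large $n$. Put $F_n=U_n$ if $d>0$ and $F_n=F$ if $d=0$. For a bounded function $A$ on $F_n$ define
$$\omega_n(A)=\max_J\ \inf_\chi\ \sup_{J\cap F_n}|A-\chi|,$$
where $J$ runs over the components of $U_n$ and $\chi$ over polynomials of degree less than $q$. This seminorm is at most $\sup_{F_n}|A|$. For $d=0$ and large $n$ it vanishes identically.

**LEMMA 3.** *For all large $n$ the following hold.*

(a) *$U_n$ has measure at most $Cr_n^{1-d}$, and each component has length between $2r_n$ and $Cr_n$.*

(b) *There is an operator $\mathcal I_nA(y)=\sum_z\ell_z(y)A(z)$, the sum being over finitely many $z\in F_n$, with these properties. The $\ell_z$ vanish outside $U_n$, $\sum_z|\ell_z(y)|\le Cn^{2\epsilon}$, and*
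$$|H_n*\mathcal I_nA(x)-A(x)|\le C\Big\{n^{-1/5}\sup_{F_n}|A|+\omega_n(A)\Big\}$$
*for every $x\in F_n$ with $\operatorname{dist}(x,F)\le r_n/2$.*

PROOF. Write $r=r_n$. A component $J$ contains at least $c|J|/r$ disjoint intervals of length $r$ centred in $F$. By (iv),
$$c|J|r^{d-1}\le\lambda(J)\le C|J|^d.$$
This gives $|J|\le Cr$, and summing the first inequality over $J$ completes (a).

The moments $\mu_j=\int u^jH_n(u)du$ satisfy $\mu_0=\mu_1=0$. Also $\mu_2\ge ch_n^2$, because $h_{i+n}\le(2/3)^\delta h_i$.

Suppose $d=0$. On the component centred at $z\in F$ put
$$\mathcal I_nA(y)=A(z)(y-z)^2\Big/\int_{|u|<r}u^2H_n(u)du.$$
The denominator is $\mu_2+o(h_n^2)$, which gives the bound on $\ell_z$. This component contributes exactly $A(z)$ to $H_n*\mathcal I_nA(z)$. By Chebyshev's inequality the other components contribute at most $Cn^{2\epsilon}h_n^2\sup|A|\le Cn^{-2/5}\sup|A|$.

Suppose $d>0$. For each $J$, let $\chi_J$ be the polynomial of degree less than $q$ that interpolates $A$ at the $q$ points dividing $J$ into equal parts. Then
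$$\sup_J|\chi_J|\le C\sup|A|,\qquad\sup_J|\chi_J-A|\le C\omega_n(A).$$
For a polynomial $\psi$ of degree at most $q+1$, Taylor's formula gives
$$H_n*\psi=\frac{\mu_2}2(1+\mathcal N)\psi'',\qquad\mathcal N=\sum_{j=3}^{q+1}\frac{2(-1)^j\mu_j}{j!\,\mu_2}\Big(\frac d{dy}\Big)^{j-2}.$$
Since $|\mu_j|\le Ch_n^j$, the operator $\mathcal N$ has norm $O(h_n/r)=o(1)$ on the polynomials of degree less than $q$, normed by their supremum on $J$. So there is a unique such $\psi_J$ that vanishes with its derivative at the midpoint of $J$ and satisfies $H_n*\psi_J=\chi_J$. Moreover
$$\sup_J|\psi_J|\le C(r/h_n)^2\sup|A|=Cn^{2\epsilon}\sup|A|.$$
Put $\mathcal I_nA=\psi_J$ on each $J$. The last inequality gives the bound on $\sum_z|\ell_z|$.

If $x\in J$ and $\operatorname{dist}(x,F)\le r/2$, then $x-u\in J$ for $|u|<r/2$. Hence
$$|H_n*\mathcal I_nA(x)-\chi_J(x)|\le Cn^{2\epsilon}\sup|A|\int_{|u|\ge r/2}(|u|/r)^{q+1}|H_n(u)|du.$$
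The integral decreases faster than every power of $n$, since $K$ has all moments and $r/h_n=n^\epsilon$. ∎

The next lemma shows how a single decision to stop or to continue shifts the mean of the estimate.

**LEMMA 4.** *Let $n$ be large and $p=n^{-\beta}$. Let $A(z)$, $z\in F_n$, be statistics of the first $n$ observations with $\|A(z)\|\le n^{-2/5+\gamma}$ for all $z$ and $f$. Then there are a stopping rule $\tau$ with values in $\{3n,4n\}$ and statistics $T(x)$ of the first $4n$ observations such that, for $x\in I$,*

(a) $pEm_\tau(x)=\tfrac p2E\{m_{3n}(x)+m_{4n}(x)\}+ET(x)$,

(b) $\|T(x)\|\le Cn^{-2/5+\gamma+2\epsilon}$,

(c) $|ET(x)-H_n*\mathcal I_n(EA)(x)|\le Cn^{-2/5}$.

PROOF. The indices $i,l$ run over $(n,2n]$. Define
$$a(y)=\frac{24\,\mathcal I_nA(y)}{p\,\tilde\sigma_n^2(y)},\qquad u_i=a(X_i)Y_i-a(X_{i+n})Y_{i+n},\qquad\Psi=\sum_iu_i,$$
where $a=0$ outside $U_n$. Given the observations, let $\tau=3n$ with probability $(1+\sin\Psi)/2$, and let $\tau=4n$ otherwise. This is a stopping rule, since $\Psi$ uses only the first $3n$ observations.

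For a vector of signs $(s_i)$, exchange observations $i$ and $i+n$ whenever $s_i=-1$. Let $T(x)$ be the average of
$$\tfrac p2\,\{m_{3n}(x)-m_{4n}(x)\}\sin\Psi$$
over these $2^n$ rearrangements of the sample. Each rearrangement preserves the law of the sample, so (a) holds.

A rearrangement changes $\Psi$ into $\sum s_iu_i$. It changes $\xi_{3n}(x)-\xi_{4n}(x)$ into $v_0+\sum s_iv_i$, where $v_0$ does not depend on the signs and
$$v_i=\frac{\Lambda_i(x-X_i)e_i-\Lambda_i(x-X_{i+n})e_{i+n}}{24\,n\,g(x)}.$$
Averaging over the signs and using Lemma 1(b), we obtain

$$T(x)=\frac p2\sum_iv_i\sin u_i\prod_{l\ne i}\cos u_l+T'(x),\qquad\|T'(x)\|\le Ch_n^2\le Cn^{-2/5}.\tag{5}$$

Put $\eta=n^{-2/5+\gamma+2\epsilon}$ and $\Gamma=p\sum_i|u_iv_i|$. By Lemma 3(b), $p\|a(y)\|\le C\eta$ for every $y$. Let $E'$ denote expectation given the first $n$ observations. The pairs $(u_i,v_i)$ are conditionally independent, and by (iii),
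$$E'|u_iv_i|^j\le Cn^{-j}h_n^{1-j}\int_0^1\{|\Lambda_i(x-y)|+1\}|a(y)|^jdy,\qquad j=1,2.$$
The case $j=1$ and Minkowski's inequality give $\|E'\Gamma\|\le C\eta$. The case $j=2$ gives $\|\Gamma-E'\Gamma\|^2\le C\eta^2/(nh_n)$. Thus $\|\Gamma\|\le C\eta$, and (b) follows from (5).

To prove (c), note that
$$\Big|\sin u_i\prod_{l\ne i}\cos u_l-u_i\Big|\le|u_i|\min\Big(2,\tfrac12\sum_lu_l^2\Big)\le|u_i|\Big(\sum_lu_l^2\Big)^{1/2}.$$
By Lemma 3(a) and (3),
$$E\sum_lu_l^2\le Cn\,r_n^{1-d}\,\eta^2p^{-2}\le Cn^{-4\gamma+5\epsilon}.$$
By the Cauchy–Schwarz inequality, replacing $\sin u_i\prod_{l\ne i}\cos u_l$ by $u_i$ in (5) changes the expectation by at most $C\eta n^{-2\gamma+5\epsilon/2}\le Cn^{-2/5}$. Finally,
$$\frac p2\sum_iE'[u_iv_i]=\int H_n(x-y)\,\mathcal I_nA(y)\,\frac{\sigma^2(y)g(y)}{\tilde\sigma_n^2(y)g(x)}\,dy.$$
By Lemma 1(c), the fraction differs from 1 by at most $C(n^{-1/5}+|x-y|)$ in $L^2$ norm. Replacing it by 1 changes the expectation by at most $C\eta(n^{-1/5}+h_n)\le Cn^{-2/5}$. This proves (c). ∎

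Given an integer $n_0$, we define
$$n_{k+1}=\lceil n_k^{1+\gamma}\rceil,\qquad p_k=n_k^{-\beta}\quad(k\ge1),\qquad p_0=1-\sum_{k\ge1}p_k.$$
For large $n_0$ we have $n_{k+1}\ge4n_k$, and $p_0\to1$ as $n_0\to\infty$. Direct calculation gives

$$n_k^{-2/5}\le2n_k^{-3\gamma/5}\,n_{k+1}^{-2/5+\gamma},\qquad r_{n_{k+1}}\le n_k^{-\gamma/10}h_{n_k}.\tag{6}$$

**LEMMA 5.** *For every sufficiently large $n_0$ there are stopping rules $\tau_0=n_0$ and $\tau_k\in\{3n_k,4n_k\}$, $k\ge1$, such that*
$$\sum_{k\ge0}p_kEm_{\tau_k}(x)=m(x),\qquad x\in F,\ f\in\mathcal P.$$

PROOF. Put $M_0=m_{n_0}$, $T_0=0$, and $M_k=(m_{3n_k}+m_{4n_k})/2$ for $k\ge1$. We construct $\tau_k$ and $T_k$ successively by Lemma 4 with $n=n_k$. By part (a) of that lemma, the accumulated bias is
$$B_k=\sum_{j\le k}p_j(Em_{\tau_j}-m)=\sum_{j\le k}\{p_j(EM_j-m)+ET_j\}.$$
We show by induction that, for every $f$,

$$|B_{k-1}|\le\tfrac12n_k^{-2/5+\gamma}\quad\text{on }F_{n_k}.\tag{7}$$

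No constant below depends on $k$ or $n_0$. For $k=1$, (7) follows from $|B_0|\le Ch_{n_0}^2\le Cn_0^{-2/5}$ and (6).

Suppose that the stages $j<k$ have been constructed and that (7) holds. Write $n=n_k$. For each $j<k$, form $[n/(4n_j)]$ disjoint blocks of length $4n_j$ from the first $n$ observations. Evaluate $M_j$ and $T_j$ on each block as though it were the start of the sample, and call the averages $\bar M_j$ and $\bar T_j$. Define
$$A=-\sum_{j<k}\bar T_j-\sum_{j<k,\ h_{n_j}>n^{-1/5}}p_j(\bar M_j-\tilde m_n).$$
For an index omitted from the second sum, $|EM_j-m|\le Ch_{n_j}^2\le Cn^{-2/5}$. With Lemma 1(c) this gives

$$EA=-B_{k-1}+O(n^{-2/5})\quad\text{on }I.\tag{8}$$

For an index included in the second sum, the standard deviation of $\bar M_j(x)$ is at most
$$C(n_jh_{n_j})^{-1/2}(n_j/n)^{1/2}\le Cn^{-2/5}.$$
By Lemma 4(b), the standard deviation of the first sum is at most
$$C\sum_{j<k}n_j^{-2/5+\gamma+2\epsilon}\Big(\frac{n_j}n\Big)^{1/2}\le Cn^{-2/5+\gamma}\,n_{k-1}^{2\epsilon}\Big(\frac{n_{k-1}}n\Big)^{1/10}\le Cn^{-2/5+\gamma}\,n_{k-1}^{-\gamma/20}.$$
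Together with (7), (8) and Lemma 1(c), these bounds give $\|A(z)\|\le n^{-2/5+\gamma}$ on $F_n$ when $n_0$ is large. Lemma 4 now supplies $\tau_k$ and $T_k$.

We next check that $\omega_n(EA)\le Cn^{-2/5}$. Only $d>0$ needs attention. Taylor's formula and Lemma 3(a) give $\omega_n(m)\le Cr_n^2\le Cn^{-2/5}$. With Lemma 2 and (6) they also give, for $j<k$,
$$\omega_n(Em_{\tau_j})\le Cn_{k-1}^2(r_n/h_{n_{k-1}})^q\le Cn_{k-1}^{2-q\gamma/10}\le Cn^{-2/5}.$$
Thus $\omega_n(B_{k-1})\le Cn^{-2/5}$, and the assertion follows from (8).

By (6), the points of $F_{n_{k+1}}$ lie in $F_n$ and within $r_n/2$ of $F$. At these points Lemma 4(c), Lemma 3(b) and (8) give $ET_k=-B_{k-1}+O(n^{-2/5})$. Hence
$$B_k=B_{k-1}+ET_k+p_k(EM_k-m)=O(n_k^{-2/5}).$$
By (6), this implies (7) with $k+1$ in place of $k$ when $n_0$ is large, and the induction is complete. Since $F\subset F_{n_k}$ for all $k$, the lemma follows by letting $k\to\infty$ in (7). ∎

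We turn to the converse. In Lemmas 6 and 7, $\rho$ may have either sign and (v) is not assumed. Let $n\to\infty$ through the powers of $2^{10}$, and put
$$w=n^{-1/5},\qquad k_0=n^{1/10}.$$
Divide the line into intervals of length $h_n$. In each interval of positive $\lambda$-mass, move that mass to one point of $F$. The resulting measure $\lambda_n$ has $O(1/h_n)$ atoms, and

$$\lambda_n[x-r,x+r]\le C\max(r,h_n)^d\quad\text{for all }x\text{ and }r>0.\tag{9}$$

Choose a twice continuously differentiable $\varphi\ge0$ that vanishes outside $(0,1)$, is positive on $[1/4,3/4]$, and satisfies $\varphi,|\varphi'|,|\varphi''|\le1$. Put $\varphi_j(x)=w^2\varphi(x/w-j-z)$, keeping the $O(1/w)$ integers $j$ for which the support meets $[0,1]$. At each point at most one $\varphi_j$ is nonzero. We can choose $z\in\{0,1/2\}$ so that $\int\sum_j\varphi_j^2\,d\lambda_n\ge cw^4$.

Let the $\theta_j$ be uniform on $[-1,1]$, the $X_i$ uniform on $[0,1]$ and the $e_i$ standard normal, all independent. Set
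$$m=\sum_j\theta_j\varphi_j,\qquad Y_i=m(X_i)+e_i.$$
Each value of $\theta$ gives a member of $\mathcal P$. In Lemmas 6 and 7, $P$ and $E$ include averaging over $\theta$, and $\mathbf X$ denotes the whole sequence $(X_i)$. We define

$$G_k=\int m(x)\sum_{i\le k}W_{ki}(x)e_i\,\lambda_n(dx),\qquad S_{jk}=\sum_{i\le k}\varphi_j(X_i)e_i,\qquad\bar\theta_j=\frac{1-\theta_j^2}2.$$

Let $\Phi$ be a function of $\theta$, the first $k$ observations and the auxiliary uniform variable. Suppose it is affine in $\theta$ and has at most linear growth in the $Y_i$. Since $S_{jk}$ is the derivative of the log likelihood with respect to $\theta_j$, integration by parts in $\theta_j$ gives

$$E[\theta_j\Phi\,|\,\mathbf X]=E[\bar\theta_j(\Phi S_{jk}+\partial\Phi/\partial\theta_j)\,|\,\mathbf X].\tag{10}$$

We also have $\sum_iW_{ki}^2\le\max_iW_{ki}\le\min\{1,C/(h_kD_k)\}$. So Lemma 1(a) gives, for $x\in F$,

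$$E\sup_k\Big|\sum_{i\le k}W_{ki}(x)e_i\Big|^4\le3\sum_kE\Big(\sum_{i\le k}W_{ki}^2(x)\Big)^2\le C\sum_k(kh_k)^{-2}\le C.\tag{11}$$

**LEMMA 6.** *For every stopping rule $N$ we have $P[N\ge k_0]\to0$ as $n\to\infty$. If $N$ is unbiased on $F$, then $E[G_N;N\ge k_0]\ge cw^4$ for all large $n$.*

PROOF. For fixed $k$, the law of the first $k$ observations converges in total variation, uniformly in $\theta$, to their law when $m=0$. Under that law $N$ is finite. This proves the first assertion.

By (11), $\|\sup_k|m_k(x)|\|\le C$ for $x\in F$. If $N$ is unbiased, conditioning on $\theta$ gives
$$E\int m\,m_N\,d\lambda_n=E\int m^2d\lambda_n\ge cw^4.$$
Apply (10) with $k=k_0$ and $\Phi=m_N(x)1\{N<k_0\}$. We get
$$|E\theta_j\Phi|\le C\|S_{jk_0}\|\le Cw^2(k_0w)^{1/2}=o(w^2).$$
Therefore $E[\int m\,m_N\,d\lambda_n;N<k_0]=o(w^4)$. Since $|m|\le w^2$, we also have $|\int m\,m_N\,d\lambda_n-G_N|\le w^4$. The second assertion now follows from the first. ∎

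**LEMMA 7.** *For every stopping rule $N$ and every $b\ge2/\delta$,*
$$w^{-4}E[G_N;N\ge k_0]\le o(1)+C_b\sum_k\min(k,n)^\rho\,\min\Big(\frac kn,\frac nk\Big)^{1/10}P[N\ge k]^{1-1/b},$$
*where $k$ runs over $k_0,2k_0,4k_0,\dots$.*

PROOF. Put
$$\bar K_i(y)=\int K_i(x-y)\lambda_n(dx),\qquad V_k=\frac{\max(h_k,h_n)^d}{kh_k}.$$
For a suitable $C$, let $\Omega$ be the event, determined by $\mathbf X$, on which the following hold for all integers $k\ge k_0$, all atoms $x$ of $\lambda_n$ and all $j$:

$$|k/D_k(x)-1|\le Ch_k^{1/2},\qquad\sum_{i\le k}\bar K_i^2(X_i)\le Ck^2V_k,\tag{12}$$

$$\sum_{i\le k}\varphi_j^2(X_i)\le w^4(2kw+5\log n)\quad\text{if }k\le n.\tag{13}$$

For given $k$ and $x$, the first bound in (12) fails with probability at most $2\exp(-ckh_k^2)$, by Bernstein's inequality. For the second, (i) implies $\int K(y)K(y+u)dy\le C(1+u^2)^{-1}$. Summing over dyadic distances and using (9), we obtain
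$$E\bar K_i^2(X_i)\le C\max(h_i,h_n)^d/h_i\le CkV_k,\qquad i\le k.$$
Since $\bar K_i^2\le Ch_k^{-2}$ and $kV_k\ge1$, Chernoff's inequality bounds the failure probability by $\exp(-ckh_k^2)$. The same inequality, applied to the number of $X_i$ in the support of $\varphi_j$, shows that (13) fails with probability at most $n^{-5}$ for given $j$ and $k$. Hence $P(\Omega^c)=O(n^{-3})$, and (11) gives $E[|G_N|;\Omega^c]=o(w^4)$.

Put $a_{jki}=\int\varphi_jW_{ki}\,d\lambda_n$, so that $G_k=\sum_j\theta_j\sum_{i\le k}a_{jki}e_i$, and define
$$Q_k=\sum_j\bar\theta_j\sum_{i,l\le k}a_{jki}\,\varphi_j(X_l)\,(e_ie_l-1\{i=l\}).$$
Apply (10) to $\Phi=1\{N=k\}\sum_ia_{jki}\{Y_i-m(X_i)\}$ and sum over $j$. This gives

$$E[G_k;N=k,\Omega]=E[Q_k;N=k,\Omega].\tag{14}$$

Let $a^0_{jki}$, $G_k^0$ and $Q_k^0$ be obtained by replacing $W_{ki}(x)$ with $K_i(x-X_i)/k$. On $\Omega$, for $k\ge k_0$,
$$a^0_{jki}\ge0,\qquad\sum_ja^0_{jki}\le w^2\bar K_i(X_i)/k,\qquad|a_{jki}-a^0_{jki}|\le Ch_k^{1/2}a^0_{jki}.$$
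Condition on $\theta$ and on a value of $\mathbf X$ in $\Omega$. Since the $\varphi_j$ do not overlap, (12) and (13) give
$$\operatorname{Var}G_k^0\le Cw^4V_k,$$
$$\operatorname{Var}Q_k^0\le2\sum_j\sum_{i\le k}(a^0_{jki})^2\sum_{l\le k}\varphi_j^2(X_l)\le Cw^8V_k(kw+\log n)\qquad(k\le n).$$
The variances of $G_k-G_k^0$ and $Q_k-Q_k^0$ obey the same bounds with an extra factor $h_k$.

All these variables are centred polynomials of degree at most two in normal variables. For such a polynomial the $L^b$ norm is at most $C_b$ times the $L^2$ norm ([3], Chapter 5). Moreover $kG_k^0$ and $kQ_k^0$ are martingales, because $ka^0_{jki}$ does not depend on $k$.

On the block $k\le l<2k$, apply Doob's inequality to these martingales. For the differences, bound the $b$-th power of the maximum by the sum of the $b$-th powers, and use $k^{1/b}h_k^{1/2}\le1$. After removing the conditioning, we obtain for powers of two $k$,
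$$w^{-4}\Big\|1_\Omega\max_{k\le l<2k}|Q_l|\Big\|_b\le C\{V_k(kw+\log n)\}^{1/2}\le Ck^\rho\Big(\frac kn\Big)^{1/10}+C\Big(\frac{\log n}{kh_k}\Big)^{1/2}$$
if $k_0\le k<n$, and
$$w^{-4}\Big\|1_\Omega\max_{k\le l<2k}|G_l|\Big\|_b\le Cw^{-2}V_k^{1/2}=Cn^\rho\Big(\frac nk\Big)^{(1-\delta)/2}$$
if $k\ge n$. The terms $(\log n/(kh_k))^{1/2}$ have sum $o(1)$.

Now split $E[G_N;N\ge k_0,\Omega]$ according to the block containing $N$. Use (14) in the blocks below $n$, and apply Hölder's inequality in every block. This proves the lemma. ∎

The preceding lemmas give the main result.

**THEOREM.** *Suppose (i) to (iv) hold, and let $\rho=\{5\delta(1-d)-1\}/10$.*

(a) *If $\rho\le0$, no stopping rule is unbiased on $F$.*

(b) *If $\rho>0$, every stopping rule $N$ that is unbiased on $F$ satisfies $\sup_{f\in\mathcal P}E_fN^\alpha=\infty$ for all $\alpha>\rho$.*

(c) *Suppose $\rho>0$, and suppose (v) holds if $d>0$. Let $0<\alpha<\rho$ and $\pi>0$. For all large $t$ there is a stopping rule $N_t$ such that*
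$$E_f\,m_{N_t}(x)=m(x)\quad\text{for all }x\in F\text{ and }f\in\mathcal P,\qquad\sup_{f\in\mathcal P}E_fN_t^\alpha<\infty.$$
*As $t\to\infty$, $P_f[N_t=[\pi t]]\to1$ uniformly in $f$, and for each $f\in\mathcal P$ and $x\in F$,*
$$(\pi t)^{1-\delta}\operatorname{Var}_fm_{N_t}(x)\to s^2(x)=\frac{\sigma^2(x)}{(1+\delta)g(x)}\int K^2(u)du.$$
*For distinct $x_1,\dots,x_l\in F$, the variables $(N_th_{N_t})^{1/2}\{m_{N_t}(x_i)-m(x_i)\}$ converge jointly in law to independent normal variables with means $0$ and variances $s^2(x_i)$.*

PROOF. Let $N$ be unbiased on $F$. By Lemma 6, the sum in Lemma 7 stays bounded away from zero as $n\to\infty$. If $\rho\le0$, that sum is at most $CP[N\ge k_0]^{1-1/b}$, which tends to zero. This contradiction proves (a).

If $\sup_fE_fN^\alpha<\infty$ with $\alpha>\rho>0$, then $P[N\ge k]\le Ck^{-\alpha}$. Choose $b\ge2/\delta$ with $\alpha(1-1/b)>\rho$. The sum is then at most $Ck_0^{\rho-\alpha(1-1/b)}$, which again tends to zero. This proves (b).

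For (c), choose $\gamma$ so small that $\beta>\alpha$, and apply Lemma 5 with $n_0=[\pi t]$. Before sampling, draw an independent index $\kappa$ with $P[\kappa=k]=p_k$, and put $N_t=\tau_\kappa$. Since $\delta>1/5$, Lemma 1(b) gives
$$E\{m_{\tau_k}(x)-m(x)\}^2\le C/(n_kh_{n_k}).$$
Thus $m_{N_t}(x)$ is square integrable, and it is unbiased by Lemma 5. Further,
$$P[N_t=n_0]=p_0\to1,\qquad EN_t^\alpha\le n_0^\alpha+\sum_{k\ge1}(4n_k)^\alpha n_k^{-\beta}<\infty,$$
$$n_0h_{n_0}\operatorname{Var}m_{N_t}(x)=p_0\,n_0h_{n_0}E\{m_{n_0}(x)-m(x)\}^2+O(1-p_0).$$

It remains to find the limits for a nonrandom sample size $n$, which is the calculation made in [13]. By Lemma 1(b), $(nh_n)^{1/2}R_n(x)\to0$ in $L^2$. The variance of $(nh_n)^{1/2}\xi_n(x)$ tends to $s^2(x)$, because $n^{-1}\sum_{i\le n}h_n/h_i\to1/(1+\delta)$. Covariances at distinct points tend to zero, because $\int K_i(x-y)K_i(x'-y)dy=O(h_i)$ for fixed $x\ne x'$. The fourth moments of the summands add up to $O(1/(nh_n))$. Lyapunov's theorem and the Cramér–Wold device complete the proof. ∎

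REMARK 3. Parts (a) and (b) use only the upper bound in (iv). By Frostman's lemma ([7], Theorem 8.8), every compact set of positive $d$-dimensional Hausdorff measure carries a probability measure with that bound. So for $1/5<\delta<1/3$, no stopping rule is unbiased on any compact subset of $(0,1)$ of Hausdorff dimension greater than $1-1/(5\delta)$. Under (v), every smaller dimension is attained. We have not decided whether the moment of order exactly $\rho$ can be bounded over $\mathcal P$.
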